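# A short self-contained proof of a coercive Ky Fan inequality and applications to equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Alleche proved that an equilibrium problem on a closed convex subset of $\mathbb R^n$ is solvable if its bifunction vanishes on the diagonal, is quasiconvex in the second variable, is coercive with respect to a compact set, and is upper semicontinuous in the first variable at the points of that set. We give a short proof which assumes no fixed point or intersection theorem. A finite cover by balls reduces the problem to one matrix, and the matrix problem is settled by a determinant whose columns lie in a hyperplane.

**Keywords** Equilibrium problem · Ky Fan's minimax inequality · Quasiconvexity · Complementary cone · Laplace transform

**Mathematics Subject Classification** 49J35 · 47H10 · 90C33

## 1 Introduction

Throughout, $C\subset\mathbb R^n$ is nonempty, closed and convex. An *equilibrium bifunction* is a map $\theta:C\times C\to\mathbb R$ with $\theta(x,x)=0$ for all $x\in C$. We study the problem

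$$\text{find } x^*\in C \text{ such that } \theta(x^*,y)\ge 0\quad\forall y\in C, \qquad \mathrm{EP}(C,\theta)$$

and write $S(C,\theta)$ for its set of solutions.

The basic existence result for compact $C$ is Ky Fan's minimax inequality [9]. Alleche [1, Theorem 1] obtained a coercive version in which semicontinuity is required only at the points of the compact set of coercivity. His proof rests on Fan's intersection lemma [8], and hence on the theorem of Knaster, Kuratowski and Mazurkiewicz [10]. Since the result contains Brouwer's fixed point theorem, the real work lies in the lemma that is quoted.

In this paper, we prove Alleche's theorem in full without quoting any result of that strength. The proof consists of Lemma 1 and the proof of Theorem 1 below. Apart from linear algebra and finite subcovers, it uses only a linear change of variables in an exponential integral and the Weierstrass approximation theorem. The passage to a matrix adapts an idea of McLennan and Tourky [13]. Our main contribution is the treatment of that matrix, which replaces their path-following argument by one identity.

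For completeness, we also deduce the two other theorems of [1], on pseudomonotone problems and on a penalty method for bilevel problems.

## 2 On the existence of solutions of equilibrium problems

Following [1], a function $g:C\to\mathbb R$ is *upper semicontinuous on $K\subset C$ with respect to $C$* if $\limsup_k g(x_k)\le g(a)$ whenever $x_k\in C$ and $x_k\to a\in K$. Lower semicontinuity is defined by applying this to $-g$. The function $g$ is *quasiconvex* if its sublevel sets are convex. In that case its value at a convex combination of finitely many points is at most the largest of its values at those points.

We begin with a fact about matrices. Its statement is Nash's theorem on symmetric equilibria of symmetric two-person games [17], and we prove it directly.

**Lemma 1** *For every real $m\times m$ matrix $M$, there is $p\in\mathbb R^m_+$ with $\sum_j p_j=1$ such that*
$$(Mp)_i=\max_k\,(Mp)_k\quad\text{whenever } p_i>0 .$$

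*Proof* Adding a constant to all entries of $M$ does not affect the claim, so we assume that they are positive. Let $v_1,\dots,v_m$ be the columns of $M$, and let $e_1,\dots,e_m$ be the standard basis. For $J\subset\{1,\dots,m\}$, let $M_J$ be the matrix whose $j$th column is $v_j$ if $j\in J$ and $e_j$ otherwise. Put $\Gamma_J=M_J\mathbb R^m_+\subset\mathbb R^m_+$ and
$$f=\sum_{J:\ \det M_J\ne0}(-1)^{|J|}\operatorname{sgn}(\det M_J)\,\mathbf 1_{\Gamma_J}.$$

Let $u\in\mathbb R^m$ have positive coordinates. We integrate over each $\Gamma_J$ by substituting $z=M_Jt$, and then use the linearity of the determinant in each column:
$$
\begin{aligned}
\int_{\mathbb R^m_+}f(z)\,e^{-\langle u,z\rangle}dz
&=\sum_J\frac{(-1)^{|J|}\det M_J}{\prod_{j\notin J}\langle u,e_j\rangle\prod_{j\in J}\langle u,v_j\rangle}\\
&=\det\left(\frac{e_j}{\langle u,e_j\rangle}-\frac{v_j}{\langle u,v_j\rangle}\right)_{j=1}^m=0 .
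\end{aligned}\tag{1}
$$
The last determinant vanishes because each of its columns is orthogonal to $u$.

Consequently, $f$ cannot equal $1$ on a nonempty open set. Indeed, take $u$ with positive integer coordinates and substitute $s_i=e^{-z_i}$. Then (1) says that the bounded function $f(-\log s_1,\dots,-\log s_m)$ is orthogonal on the unit cube to all monomials. By the Weierstrass theorem it is orthogonal to all continuous functions, including nonnegative ones with arbitrarily small support.

The term $J=\emptyset$ of $f$ equals $1$ near the point $e=(1,\dots,1)$, and the cones occurring in $f$ are closed. Hence $e\in\Gamma_J$ for some $J\ne\emptyset$, that is,
$$e=\sum_{j\in J}t_jv_j+\sum_{j\notin J}t_je_j,\qquad t_j\ge0 .$$
Put $w=\sum_{j\in J}t_je_j$. Then $(Mw)_i=1$ for $i\in J$, and $(Mw)_i=1-t_i\le 1$ for $i\notin J$. In particular $w\neq0$, and $p=w/\sum_jw_j$ has the required property. ∎

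We can now prove the main theorem of [1].

**Theorem 1** (Alleche) *Let $\theta:C\times C\to\mathbb R$ be an equilibrium bifunction such that*

1. *$\theta(x,\cdot)$ is quasiconvex for each $x\in C$;*
2. *for some compact $K\subset C$ and some $y_0\in K$, we have $\theta(x,y_0)<0$ for all $x\in C\setminus K$;*
3. *$\theta(\cdot,y)$ is upper semicontinuous on $K$ with respect to $C$ for each $y\in C$.*

*Then $\mathrm{EP}(C,\theta)$ has a solution.*

*Proof* Suppose that there is no solution. By assumption 3,

$$\text{each } a\in K \text{ lies in an open ball } B \text{ such that } \theta(\cdot,y)<0 \text{ on } B\cap C \text{ for some } y\in C. \tag{2}$$

Cover $K$ by finitely many such balls, and let $P\subset C$ be the convex hull of $y_0$ and their points $y$. The part of $P$ left uncovered is compact and disjoint from $K$. Cover it by finitely many open balls that miss $K$, and assign $y_0$ to each of them. Altogether we have open balls $B_1,\dots,B_m$ covering $P$ and points $y_1,\dots,y_m\in P$ with
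$$\theta(x,y_i)<0\quad\forall x\in B_i\cap C .$$

Let $B_i$ have centre $a_i$ and radius $r_i$. The function
$$h_i(x)=r_i^2-\|x-a_i\|^2+\|x\|^2$$
is affine, and $x\in B_i$ if and only if $h_i(x)>\|x\|^2$. Apply Lemma 1 to $M=(h_i(y_j))_{i,j}$ and put $x=\sum_jp_jy_j\in P$, so that $(Mp)_i=h_i(x)$. Since some ball contains $x$, every index $i$ with $p_i>0$ satisfies
$$h_i(x)=\max_kh_k(x)>\|x\|^2,$$
that is, $x\in B_i$. Quasiconvexity now gives
$$0=\theta(x,x)\le\max_{i:\,p_i>0}\theta(x,y_i)<0,$$
a contradiction. ∎

**Remark 1** Assumption 3 served only to obtain (2) from the absence of solutions. Property (2) is a form of Tian's transfer semicontinuity [19].

**Remark 2** Theorem 1 contains Brouwer's theorem. If $C$ is compact and $T:C\to C$ is continuous, take $K=C$ and $\theta(x,y)=\langle x-T(x),y-x\rangle$. Testing a solution $x^*$ with $y=T(x^*)$ gives $T(x^*)=x^*$.

Remark 1 also yields [1, Theorem 2], which extends a result of Bianchi and Schaible [4]. We need the following terms.

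- A bifunction $\theta$ is *pseudomonotone* if $\theta(x,y)\ge0$ implies $\theta(y,x)\le0$. It is *strictly pseudomonotone* if $\theta(x,y)\ge0$ and $x\ne y$ imply $\theta(y,x)<0$.
- A quasiconvex function $g$ is *explicitly quasiconvex* if $g<\max\{g(x),g(y)\}$ on the open segment $]x,y[$ whenever $g(x)\ne g(y)$.
- A function $g$ is *upper hemicontinuous on $K$ with respect to $C$* if, for $a\in K$ and $y\in C\setminus\{a\}$, some sequence $z_k\to a$ in $]a,y[$ satisfies $\limsup_k g(z_k)\le g(a)$. The segment must be taken open, since a constant sequence would make the condition void.

**Theorem 2** (Alleche) *Let $\theta$ be a pseudomonotone equilibrium bifunction which satisfies assumption 2 of Theorem 1 and is explicitly quasiconvex in its second variable. Suppose that, on $K$ with respect to $C$, it is upper hemicontinuous in its first variable and lower semicontinuous in its second. Then $\mathrm{EP}(C,\theta)$ has a solution.*

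*Proof* Suppose that there is no solution. It suffices to verify (2), which we do by Minty's classical argument [16]. Given $a\in K$, choose $y$ with $\theta(a,y)<0$. Hemicontinuity gives $z\in\,]a,y[$ with $\theta(z,y)<0$. Since $\theta(z,z)=0$, quasiconvexity gives $\theta(z,a)\ge0$, and explicit quasiconvexity then gives $\theta(z,a)>0$. By lower semicontinuity, $\theta(z,x)>0$ for all $x\in C$ near $a$. By pseudomonotonicity, $\theta(x,z)<0$ for these $x$. ∎

We end this section by comparing the proof of Theorem 1 with earlier arguments. If Fan's lemma or Brouwer's theorem is granted, the theorem already follows in a few lines, so the comparison concerns complete proofs. We know of three routes.

1. The route of [1] passes through [8] and [10] to Sperner's lemma. It needs arbitrarily fine triangulations, an inductive parity count and a passage to the limit.
2. Browder's method [5] builds a continuous self-map from a partition of unity, and then needs a proof of Brouwer's theorem. The short analytic proofs [11, 15] use smooth approximation and a nonlinear change of variables. The short combinatorial proof [18] uses path following and a limit over finer grids.
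3. The closest work is the proof of Kakutani's theorem by McLennan and Tourky [13]. They form matrices of squared distances between sample points and their images. They obtain the conclusion of Lemma 1 from Lemke paths (compare [12]), which requires a reduction to general position, and then pass to the limit along a sequence of games.

Our use of squared distances comes from [13]. Including the radii, as in power diagrams [2], lets a single matrix give the contradiction. Identity (1) then replaces the paths, the parity count and the reduction to general position. It holds for every positive matrix, because singular matrices $M_J$ contribute zero.

The objects in (1) are classical. The sets $\Gamma_J$ are complementary cones, and their signed count is the degree used in linear complementarity theory [6]. Its parity version is the octahedron lemma, whose relation to Nash equilibria is explained in [14]. Exponential integrals over cones are a standard tool in the theory of polyhedra [3], and Lax [11] also tests a signed covering count against continuous functions. We have not found the derivation of Lemma 1 from (1) in the literature.

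## 3 Application to penalized bilevel equilibrium problems

Given equilibrium bifunctions $\phi$ and $\psi$ on $C$, the bilevel problem is

$$\text{find } x^*\in S(C,\psi) \text{ such that } \phi(x^*,y)\ge0\quad\forall y\in S(C,\psi). \qquad \mathrm{BEP}$$

Fix positive numbers $\epsilon_k\to0$ and put $\theta_k=\psi+\epsilon_k\phi$. The next result is [1, Theorem 3], which weakens the assumptions of Dinh and Muu [7]. The deduction from Theorem 1 is that of [1].

**Theorem 3** (Alleche) *Let $K\subset C$. Let $\phi$ and $\psi$ be pseudomonotone, convex in the second variable, and upper semicontinuous in the first variable on $K$ with respect to $C$.*

1. *If $x_k\in S(C,\theta_k)$ for all $k$, then each cluster point of $(x_k)$ that lies in $K$ solves* BEP.
2. *Suppose also that $K$ is compact, that $\phi$ is strictly pseudomonotone, and that some $y_0\in C$ satisfies $\phi(x,y_0)<0$ and $\psi(x,y_0)<0$ for all $x\in C\setminus K$. Then every $S(C,\theta_k)$ is nonempty,* BEP *has exactly one solution, and every sequence with $x_k\in S(C,\theta_k)$ converges to it.*

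*Proof* For the first part, pass to a subsequence with $x_k\to x^*\in K$. For $y\in C$ and large $k$, semicontinuity of $\phi$ gives
$$0\le\theta_k(x_k,y)\le\psi(x_k,y)+\epsilon_k\big(\phi(x^*,y)+1\big).$$
Taking the upper limit yields $\psi(x^*,y)\ge0$, so $x^*\in S(C,\psi)$. If $y\in S(C,\psi)$, then $\psi(x_k,y)\le0$ by pseudomonotonicity. Hence $\phi(x_k,y)\ge0$, and so $\phi(x^*,y)\ge0$.

For the second part, note that $y_0\in K$ because $\phi(y_0,y_0)=0$. Each $\theta_k$ satisfies the assumptions of Theorem 1, so $\emptyset\ne S(C,\theta_k)\subset K$. Thus $(x_k)$ has cluster points, and all of them solve BEP. Two solutions $x,x'$ of BEP satisfy $\phi(x,x')\ge0$ and $\phi(x',x)\ge0$, so they coincide by strict pseudomonotonicity. The sequence lies in a compact set and has only one cluster point, so it converges. ∎

In conclusion, all three theorems of [1] follow by finite covering and semicontinuity arguments from Lemma 1, whose proof comes down to the vanishing of the determinant in (1).

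## References

1. Alleche, B.: Semicontinuity of bifunctions and applications to regularization methods for equilibrium problems. Afr. Mat. **26**, 1637–1649 (2015)
2. Aurenhammer, F.: Power diagrams: properties, algorithms and applications. SIAM J. Comput. **16**, 78–96 (1987)
3. Barvinok, A.: A Course in Convexity. American Mathematical Society, Providence (2002)
4. Bianchi, M., Schaible, S.: Generalized monotone bifunctions and equilibrium problems. J. Optim. Theory Appl. **90**, 31–43 (1996)
5. Browder, F.E.: The fixed point theory of multi-valued mappings in topological vector spaces. Math. Ann. **177**, 283–301 (1968)
6. Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)
7. Dinh, B.V., Muu, L.D.: On penalty and gap function methods for bilevel equilibrium problems. J. Appl. Math. (2011). doi:10.1155/2011/646452
8. Fan, K.: A generalization of Tychonoff's fixed point theorem. Math. Ann. **142**, 305–310 (1961)
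9. Fan, K.: A minimax inequality and applications. In: Shisha, O. (ed.) Inequalities III, pp. 103–113. Academic Press, New York (1972)
10. Knaster, B., Kuratowski, C., Mazurkiewicz, S.: Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. Fund. Math. **14**, 132–137 (1929)
11. Lax, P.D.: Change of variables in multiple integrals. Amer. Math. Monthly **106**, 497–501 (1999)
12. Lemke, C.E., Howson, J.T.: Equilibrium points of bimatrix games. J. Soc. Indust. Appl. Math. **12**, 413–423 (1964)
13. McLennan, A., Tourky, R.: From imitation games to Kakutani. Working paper (2005)
14. Meunier, F., Sarrabezolles, P.: Colorful linear programming, Nash equilibrium, and pivots. arXiv:1409.3436
15. Milnor, J.: Analytic proofs of the "hairy ball theorem" and the Brouwer fixed point theorem. Amer. Math. Monthly **85**, 521–524 (1978)
16. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
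17. Nash, J.: Non-cooperative games. Ann. of Math. **54**, 286–295 (1951)
18. Petri, H., Voorneveld, M.: No bullying! A playful proof of Brouwer's fixed-point theorem. arXiv:1807.10906
19. Tian, G.: Generalizations of the FKKM theorem and the Ky Fan minimax inequality, with applications to maximal elements, price equilibrium, and complementarity. J. Math. Anal. Appl. **170**, 457–471 (1992)
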